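# Econometric Inference on a Large Bayesian Game with an Unknown Extensive Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical models of social interactions usually treat choices as simultaneous, although the researcher rarely knows who moved first, who talked to whom, or what was promised. Kalai (2004) showed that the equilibria of a large simultaneous game survive such changes in the rules. Inference needs the converse. We prove one for binary-action games with independent types and local-average payoffs, on any undirected network with large average degree $d$, weighting players by degree. It requires beliefs within a small total variation distance $\delta$ of the truth, and some chance that each player has an extreme shock that nobody can verify. Every equilibrium of every extensive form is then approximately a Bayes correlated equilibrium of the simultaneous game. If the interaction slope $\beta$ is below one, almost all players act as in the static equilibrium. With logit shocks, the expected share who do not is $O(\delta+1/\ln d)$ when shocks are private, and $O((\delta+1/\ln d)^{1-\beta})$ when all but the most extreme shocks may leak. When $d$ grows as a power of the number of players, both rates are attained, and under an identification condition they are the minimax rates for confidence sets from one play. With private shocks and no delegation of choices, the bound is $O(\delta+d^{-1/2})$. For general payoffs, we show that small hindsight regret does not suffice, and we give a sufficient condition.

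## 1. Introduction

Data on social interactions typically record what people finally chose. Before choosing, they may have watched each other, exchanged messages, or signed conditional agreements. The researcher sees none of this and fits a simultaneous game. (See Brock and Durlauf (2001), Lee, Li and Lin (2014), and Xu (2018), among others.)

Kalai (2004) offers a justification. In large semi-anonymous games with independent types, each equilibrium of the simultaneous game remains an approximate equilibrium in every *extensive version* of it. Kojevnikov and Song (2023) turned the underlying hindsight stability into an inference method for one large simultaneous game, with a margin of order $d^{-1/2}$ for neighborhoods of size $d$.

Kalai's theorem, however, leaves open what *other* equilibria an extensive version has, and the data may come from any of them. In this paper, we bound all equilibria of all extensive versions at once. We assume binary actions, independent types, beliefs within $\delta$ of the truth, and extreme shocks that remain private.

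First, for interactions of any bounded strength, we show that every outcome approximately satisfies the obedience constraints and the level-$k$ rationalizability bounds of the simultaneous game.

Second, under the usual moderate interaction condition $\beta<1$, we determine how much the extensive form can matter. For logit shocks, the largest expected degree-weighted share of players who depart from the static equilibrium has the following order.

| Shocks | Protocols | Share |
|---|---|---|
| private | all without delegation | $\delta+d^{-1/2}$ |
| private | all | $\delta+1/\ln d$ |
| exposed, except in tails of mass $d^{-1/4}$ | all | $(\delta+1/\ln d)^{1-\beta}$ |
| fully exposed | all | does not vanish |

The upper bounds hold on every undirected network. The first is attained on regular bipartite networks, and the next two whenever $d$ grows as a power of the number of players. Thus timing and communication cost no more than the hindsight regret, while binding agreements cost far more. Leaked information raises the error to the power $1-\beta$, the reciprocal of the social multiplier.

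Third, we construct confidence sets that are valid for all these extensive forms, and show that the second and third rates cannot be improved by any method.

Our work is related to the literature on negligible players. Levine and Pesendorfer (1995) showed that small players need not be negligible when their deviations are detected. Mailath and Postlewaite (1990), Fudenberg, Levine and Pesendorfer (1998), and Al-Najjar and Smorodinsky (2000) showed that noise or private information leaves few players pivotal for a common outcome. (See also Pai, Roth and Ullman (2014) and Lacker (2020).) We build on this idea. On a network, each player cares about a different statistic, so the usual orthogonality argument does not apply directly. We use a Rademacher average, in the spirit of the complexity measure of Eldan (2018). Some condition of this kind is needed: the converse can fail even when each player moves each other's payoff by $O(1/n)$, as in Deb and Kalai (2015).

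Bergemann and Morris (2016) and Magnolfi and Roncoroni (2023) allow unknown information but keep moves simultaneous. Doval and Ely (2020) characterize outcomes across a class of extensive forms for a fixed finite game. Kearns et al. (2015) design particular mediators for large games. Our level-$k$ bounds are those of Aradillas-Lopez and Tamer (2008). We know of no earlier bound that is uniform over the extensive forms of a large network game.

Our lower bounds combine familiar devices. These are conditional commitments (Kalai, Kalai, Lehrer and Samet, 2010), pooled warnings (Kamenica and Gentzkow, 2011), and contagion from rare events (Kajii and Morris, 1997). The envelope argument for private shocks is related to Kolotilin et al. (2017).

Section 2 presents the model, the converse and the inference method. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Appendices.

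## 2. A Large Bayesian Game with an Unknown Extensive Form

### 2.1. The Setup

We condition on covariates and on an undirected network without loops among $n$ players. Player $i$ has a neighborhood $N(i)$ of size $n(i)\ge1$. Define
$$d=\frac1n\sum_i n(i),\qquad \pi_i=\frac{n(i)}{nd},\qquad z_i(y)=\frac1{n(i)}\sum_{j\in N(i)}y_j .$$
The payoff from the final actions $y\in\{0,1\}^n$ is
$$u_i(y;\eta_i)=\psi_i(z_i(y))+y_i\,(D_i(y)+\eta_i),\qquad D_i(y)=v_i+\phi_i z_i(y). \tag{1}$$
The payoff differential is that of Kojevnikov and Song. The externality $\psi_i$ plays no role in the simultaneous game, but it matters once neighbors can react. The researcher need not know it.

The type of player $i$ is $\tau_i=(\xi_i,\eta_i)$. The component $\xi_i$ is whatever may become known about her independently of her own moves. Shocks are *private* if every $\xi_i$ is constant.

**Assumption 1.** Types are independent under the objective probability $\mathsf P$, and each $\eta_i$ has a density bounded by $\bar f$. For some $B\ge1$ and $\beta>0$, each $\psi_i$ is $B$-Lipschitz, $|\psi_i|\le B$, $|v_i|+|\phi_i|\le B$, and $\bar f|\phi_i|\le\beta$.

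**Definition 1.** A *protocol* consists of measurable sets of plans $S_i$, a chance variable $\omega$ independent of the types, and a measurable outcome map $\Gamma(s_1,\dots,s_n,\xi,\omega)\in\{0,1\}^n$. For each player and action, some plan guarantees her that action.

A protocol is *without delegation* if, for every plan $s_i$ and action $a$, some plan guarantees $a$ and yields the same outcome as $s_i$ whenever $s_i$ yields $a$.

This is the normal form of Kalai's extensive versions, with the restriction that the rules depend on types only through $\xi$. A plan specifies behavior throughout an interaction of any length. The behavior of mediators and other outsiders is absorbed into $\Gamma$. A protocol is without delegation if each player knowingly picks her own final action at one of her moves. We set $\chi=0$ for such protocols and $\chi=1$ otherwise.

**Definition 2.** Player $i$ holds a belief $\mathsf Q_i$ about $(\tau_{-i},\omega)$, the same for all her types, with $\sup_A|\mathsf Q_i(A)-\mathsf P(A)|\le\delta$. An *equilibrium* is a measurable profile of possibly mixed strategies in which each type of each player maximizes her $\mathsf Q_i$-expected payoff. The resulting action profile is $Y$.

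Sequential rationality is not required, so our upper bounds cover every refinement.

Kojevnikov and Song restrict beliefs only on events that concern the neighbors and have subjective probability at least some $1-\rho_0$. For atomless beliefs, this is also a total variation bound, because every event splits into $\lceil1/\rho_0\rceil$ pieces of probability at most $\rho_0$. Our bound covers all other players, since a protocol can involve them all.

**Assumption 2** (*Unverifiable Extremes*)**.** For some $M\ge4B$ and $p>0$, and all $i$, almost surely,
$$\mathsf P(\eta_i>M\mid\xi_i)\ge p\quad\text{and}\quad \mathsf P(\eta_i<-M\mid\xi_i)\ge p .$$

Private logit shocks satisfy this with $p=1/(1+e^M)$. The assumption also allows $\xi_i=\eta_i$ with probability close to one.

Expectations are under $\mathsf P$ unless indicated. Constants $C,c>0$ depend only on $B,\bar f,\beta$ and the fixed primitives named in a statement. They never depend on the network, protocol, equilibrium, $\delta$, $M$, $p$, or $k$.

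### 2.2. A Converse to Structural Robustness

A protocol can change incentives by making a player's neighborhood respond to her behavior. This cannot be done for many players at once.

**Lemma 1.** *Suppose types are independent. For any random action profile $Y$ and any $1$-Lipschitz functions $\ell_i$,*
$$\sum_i\pi_i\,\mathsf E\,\Big|\mathsf E[\ell_i(z_i(Y))\mid\tau_i]-\mathsf E\,\ell_i(z_i(Y))\Big|\le d^{-1/2}.$$

A player can nearly secure either action by imitating an extreme type. By Lemma 1, her neighborhood typically does not respond. This gives the first result.

**Theorem 1.** *Under Assumptions 1–2, for every protocol and equilibrium there are functions $J_i\ge0$ with $\sum_i\pi_i\mathsf EJ_i(\tau_i)\le C/(p\sqrt d)$ such that, for $a\in\{0,1\}$, almost surely,*
$$\mathsf E\big[u_i(a,Y_{-i};\eta_i)-u_i(Y;\eta_i)\mid\tau_i\big]\le C\Big(\delta+\frac\chi M\Big)(1+|\eta_i|)+J_i(\tau_i). \tag{2}$$

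With zero on the right, (2) defines a Bayes correlated equilibrium of the simultaneous binary game.

We now derive restrictions on actions. Start from $\underline Y_i^0=0$ and $\overline Y_i^0=1$. Write $\underline\mu_i^k=\mathsf E\underline Y_i^k$ and $\overline\mu_i^k=\mathsf E\overline Y_i^k$. Let $\underline D_i^k$ and $\overline D_i^k$ be the smallest and largest expectations of $D_i$ when actions are independent with means in $[\underline\mu_j^k,\overline\mu_j^k]$. Put
$$\underline Y_i^{k+1}=1\{\underline D_i^k+\eta_i\ge0\},\qquad \overline Y_i^{k+1}=1\{\overline D_i^k+\eta_i\ge0\}.$$
These are the bounds from iterated dominance in the simultaneous game.

Let $Y^*$ be a *static equilibrium*, so that $Y_i^*=1\{D_i^*+\eta_i\ge0\}$ with $D_i^*=\mathsf ED_i(Y^*)$. One exists by Brouwer's theorem. Define
$$\Delta_k=\sum_i\pi_i\,\mathsf P\big(Y_i\notin[\underline Y_i^k,\overline Y_i^k]\big),\qquad \Delta=\sum_i\pi_i\,\mathsf P(Y_i\ne Y_i^*).$$
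Both quantities compare actions at the same realized shocks.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $\varepsilon=\delta+\chi/M+(p\sqrt d)^{-1/2}<1$. For every protocol, equilibrium and $k\ge1$,*
$$\Delta_k\le C\varepsilon\sum_{l=0}^k\frac{(\beta\ln(1/\varepsilon))^l}{l!}.$$
*If $\beta<1$, then $Y^*$ is unique and $\Delta\le C\varepsilon^{1-\beta}$.*

For example, let shocks be private with a fixed distribution that is unbounded in both directions. Letting $M$ grow slowly gives $\varepsilon\to0$ as $d\to\infty$ and $\delta\to0$. For private shocks, the exponent can also be removed.

**Theorem 3.** *Suppose that Assumptions 1–2 hold, $\beta<1$, shocks are private, and their densities are at least $\underline f>0$ on $[-2B,2B]$. For every protocol and equilibrium,*
$$\Delta\le C\Big(\delta+\frac\chi M+\frac1{\sqrt d}+\frac1{pd}\Big).$$

The first two rows of the table follow by taking $M=4B$ and $p=d^{-1/2}$, respectively. The third follows from Theorem 2 with $p=d^{-1/4}$.

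Theorem 1 also covers some strong interactions. Let $W$ be the matrix with $(Wy)_i=z_i(y)$.

**Corollary 1.** *In the setting of Theorem 2, with any $\beta$, suppose that $\phi_i=\phi$ and $\mathsf E|\eta_i|\le B$. Let $\Lambda$ be the positive part of the largest eigenvalue of $\phi W$. Then $\Delta\le C(\Lambda+\sqrt\varepsilon)$.*

For competition within groups of size $d+1$, we have $\phi<0$ and $\Lambda=|\phi|/d$. The converse then holds at any fixed strength of competition.

### 2.3. Inference on Large Social Interactions

Let $\theta\in\Theta$ determine $v_i$, $\phi_i$ and the distribution of $\eta_i$, with true value $\theta_0$. The researcher observes one realization of $Y$. Choose instruments $g_{il}\in[0,1]$, $l=1,\dots,L$, that depend on the covariates and the network. Define
$$T(\theta)=\max_l\,\max\Big\{\sum_i\pi_ig_{il}\big(Y_i-\overline\mu_i^k(\theta)\big),\ \sum_i\pi_ig_{il}\big(\underline\mu_i^k(\theta)-Y_i\big)\Big\}.$$
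If $\beta<1$ throughout $\Theta$, we allow $k=\infty$. Both bounds then equal the static choice probability $\mu_i^*(\theta)$, and $\Delta_\infty=\Delta$.

Let $\bar\Delta$ be an upper bound on $\Delta_k$ over the models entertained, such as one from Theorem 2 or 3. Set
$$CS=\{\theta:T(\theta)\le c_\alpha\},\qquad c_\alpha=\frac{2\bar\Delta}\alpha+\Big(\frac12\ln\frac{4L}\alpha\,\sum_i\pi_i^2\Big)^{1/2}.$$

**Theorem 4.** *Under Assumption 1, $\mathsf P(\theta_0\in CS)\ge1-\alpha$ for every protocol and equilibrium with $\Delta_k\le\bar\Delta$. Suppose also that $k=\infty$ and, for some $c_1>0$ and all $\theta$,*
$$\max_l\Big|\sum_i\pi_ig_{il}\big(\mu_i^*(\theta)-\mu_i^*(\theta_0)\big)\Big|\ge c_1\|\theta-\theta_0\|. \tag{3}$$
*Then $CS$ has diameter at most $4c_\alpha/c_1$ with probability at least $1-\alpha$.*

Condition (3) is an identification condition for the static model. Since $\sum_i\pi_i^2\le1/d$, the diameter inherits the upper bounds in the table for fixed $L$ and $\alpha$.

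### 2.4. Extension to General Payoff Functions

Now let $u_i=\psi_i(y_{-i})+y_i(D_i(y_{-i})+\eta_i)$, and let $\pi$ be any probability vector. Write $V_{ij}$ for the largest change in $D_i$ caused by changing $y_j$. For independent uniform signs $r_i$ and functions $t=(t_i)$ of the action profile, define
$$\kappa(t)=\mathsf E\max_y\sum_i\pi_ir_it_i(y),\qquad \lambda_i=\Big(\sum_jV_{ij}^2\Big)^{1/2}.$$
Put $\kappa=\kappa(\psi)+\kappa(D)$ and $\lambda=\sum_i\pi_i\lambda_i$. Up to a factor set by the probability level, $\lambda_i$ is the hindsight regret of Kojevnikov and Song. The quantity $\kappa$ measures how well one action profile can reward a random half of the players and punish the rest.

**Theorem 5.** *(i) Suppose types are independent, shock densities are at most $\bar f$, and Assumption 2 holds. Suppose $|\psi_i|,|D_i|\le B$, each $D_i$ is monotone in each coordinate (in either direction), and $\bar f\sum_i\pi_iV_{ij}\le\beta\pi_j$ for all $j$. Then Theorems 1, 2 and 4 hold with $d^{-1/2}$ replaced by $\lambda+\kappa$.*

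*(ii) The term $\kappa$ cannot be dropped. For all large $n$, there is a game with private logit shocks, correct beliefs, $D_i=0$ and $|\psi_i|\le12$, in which no player changes another's payoff by more than $96/n$. Yet some protocol has an equilibrium with $\mathsf P(Y_i\neq Y_i^*)>0.49$ for every $i$.*

In (ii), the hindsight regret is zero and the simultaneous game has dominant strategies. The protocol uses the final actions as an error-correcting code that names the players to be punished.

## 3. Sharpness of the Bounds

Consider the game
$$u_i=y_i\big(\phi\,(z_i(y)-\tfrac12)+\eta_i\big),\qquad \phi>0,\quad \beta=\phi\bar f<1, \tag{4}$$
with i.i.d. shocks whose distribution $F$ is symmetric and has maximal density $\bar f$. Its static equilibrium is $Y_i^*=1\{\eta_i\ge0\}$. Unless stated otherwise, $F$ is standard logistic, with $m(x)=\ln x$, or standard normal, with $m(x)=\sqrt{\ln x}$.

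**Theorem 6.** *Let $\delta\le1/2$, and take any network with $d$ sufficiently large. In each case below, there are a protocol, beliefs within $\delta$, and an equilibrium of (4) with the stated property.*

*(i) With private shocks, $\Delta\ge c\,(\delta+1/m(n))$.*

*(ii) For some $\xi$ satisfying Assumption 2 with $p=d^{-1/4}$ and $M=F^{-1}(1-p)$, we have $\Delta\ge c\,(\delta+1/m(n))^{1-\beta}$.*

*(iii) If $\xi_i=\eta_i$, or if shocks are private but uniform on $[-1,1]$, then $\Delta\ge c$.*

*(iv) With private shocks on a regular bipartite network, $\Delta\ge c\,(\delta+d^{-1/2})$ for a protocol without delegation.*

*Moreover, replace the intercept $-\phi/2$ by an unknown parameter in a sufficiently large fixed interval. In case (i) or (ii), consider any confidence set with coverage $1-\alpha$ for all protocols, beliefs within $\delta$, and equilibria. For some value of the intercept, its diameter is at least a constant times the stated rate with probability at least $1-2\alpha-o(1)$, even when play is in fact static.*

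If $d\ge n^a$ for a fixed $a>0$, then $m(n)$ and $m(d)$ have the same order. The bounds in (i) and (ii) then match Theorems 2–4.

The logarithm comes from a contract. Players accept a small risk of being assigned action 0, because a single refusal would send every signer to action 0. The risk must be acceptable to the most eager player, whose shock is of order $m(n)$.

When shocks leak, a mediator can warn marginal players about this rare event, adding as many false alarms as each will tolerate. Their response justifies further warnings, and the process yields the exponent $1-\beta$.

## 4. Conclusion

With moderate interactions, nearly correct beliefs and unverifiable extreme shocks, the simultaneous model describes a large network game under every protocol. The accuracy of that description depends on whether players can delegate and on how much of their information leaks.

The results have several limits. They concern binary actions, independent types and weighted averages over players, and we have not optimized the constants. For $\beta\ge1$, outside Corollary 1, we obtain bounds rather than a point prediction. For leaked shocks without delegation, Theorem 2 gives a polynomial rate that we do not claim is sharp.

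## References

Al-Najjar, N. and R. Smorodinsky (2000). Pivotal players and the characterization of influence. *J. Econ. Theory* 92.

Aradillas-Lopez, A. and E. Tamer (2008). The identification power of equilibrium in simple games. *J. Bus. Econ. Stat.* 26.

Bergemann, D. and S. Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theor. Econ.* 11.

Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. *Rev. Econ. Stud.* 68.

Deb, J. and E. Kalai (2015). Stability in large Bayesian games with heterogeneous players. *J. Econ. Theory* 157.

Doval, L. and J. Ely (2020). Sequential information design. *Econometrica* 88.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

Fudenberg, D., D. Levine and W. Pesendorfer (1998). When are nonanonymous players negligible? *J. Econ. Theory* 79.

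Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete information. *Econometrica* 65.

Kalai, A., E. Kalai, E. Lehrer and D. Samet (2010). A commitment folk theorem. *Games Econ. Behav.* 69.

Kalai, E. (2004). Large robust games. *Econometrica* 72.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *Amer. Econ. Rev.* 101.

Kearns, M., M. Pai, R. Rogers, A. Roth and J. Ullman (2015). Robust mediators in large games. arXiv:1512.02698.

Kojevnikov, D. and K. Song (2023). Econometric inference on a large Bayesian game with heterogeneous beliefs. *J. Econometrics* 237. arXiv:1404.2015.

Kolotilin, A., T. Mylovanov, A. Zapechelnyuk and M. Li (2017). Persuasion of a privately informed receiver. *Econometrica* 85.

Lacker, D. (2020). On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

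Lee, L.-F., J. Li and X. Lin (2014). Binary choice models with social network under heterogeneous rational expectations. *Rev. Econ. Stat.* 96.

Levine, D. and W. Pesendorfer (1995). When are agents negligible? *Amer. Econ. Rev.* 85.

Magnolfi, L. and C. Roncoroni (2023). Estimation of discrete games with weak assumptions on information. *Rev. Econ. Stud.* 90.

Mailath, G. and A. Postlewaite (1990). Asymmetric information bargaining problems with many agents. *Rev. Econ. Stud.* 57.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

Milgrom, P. and R. Weber (1985). Distributional strategies for games with incomplete information. *Math. Oper. Res.* 10.

Pai, M., A. Roth and J. Ullman (2014). An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.

Xu, H. (2018). Social interactions in large networks: a game theoretic approach. *Int. Econ. Rev.* 59.

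## Appendices

### A. Auxiliary Results

We use the contraction principle (Ledoux and Talagrand, 1991; for this form, Meir and Zhang, 2003). For real functions $t_0,\dots,t_n$ on a finite set and $1$-Lipschitz maps $\ell_i$,
$$\mathsf E\max_x\Big\{t_0(x)+\sum_ir_i\ell_i(t_i(x))\Big\}\le \mathsf E\max_x\Big\{t_0(x)+\sum_ir_it_i(x)\Big\}.$$
Let $h_i$ be independent centered variables with independent copies $h_i'$. Then
$$\mathsf E\max_x\Big\{t_0+\sum_i\pi_ih_i\ell_i(t_i)\Big\}\le\mathsf E\max_x\Big\{t_0+\sum_i\pi_i(h_i-h_i')t_i\Big\}. \tag{A.1}$$
To see this, replace $h_i$ by $h_i-h_i'$ using Jensen's inequality. This difference has the law of $r_i|h_i-h_i'|$. Now apply contraction conditionally on the absolute values.

For a function $G$ of the action profile, write $I_i[G]=|\mathsf E[G(Y)\mid\tau_i]-\mathsf EG(Y)|$.

**Lemma A.1.** *For any random profile $Y$, functions $t_i$, and $1$-Lipschitz $\ell_i$, we have $\sum_i\pi_i\mathsf EI_i[\ell_i\circ t_i]\le2\kappa(t)$.*

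*Proof.* Take the sign of the difference inside $I_i$, and let $h_i(\tau_i)$ be this sign minus its mean. The left side equals $\mathsf E\sum_i\pi_ih_i\ell_i(t_i(Y))$. Bound it by the expected maximum over $y$ and use (A.1) with $t_0=0$. Since $|h_i-h_i'|\le2$, one more contraction gives $2\kappa(t)$. ∎

**Proof of Lemma 1.** The network is undirected, so $\sum_i\pi_ir_iz_i(y)=(nd)^{-1}\sum_jy_j\sum_{i\in N(j)}r_i$. Hence
$$\kappa(z)=\frac1{nd}\sum_j\mathsf E\Big(\sum_{i\in N(j)}r_i\Big)_+\le\frac1{2nd}\sum_j\sqrt{n(j)}\le\frac1{2\sqrt d}.$$
Apply Lemma A.1. ∎

**Lemma A.2.** *In the network model, let $t_i=z_i(Y-Y^*)$. For $1$-Lipschitz $\ell_i$,*
$$\sum_i\pi_i\operatorname{sd}\big(\mathsf E[\ell_i(t_i)\mid\tau_i]\big)\le\sqrt{2\Delta/d}.$$

*Proof.* Choose centered $h_i(\tau_i)$ of variance at most one so that the left side equals $\mathsf E\sum_i\pi_ih_i\ell_i(t_i)$. For $a>0$, subtract $a\Delta=a\,\mathsf E\sum_j\pi_j(Y_j-Y_j^*)^2$. Maximizing over $x\in\{-1,0,1\}^n$ and using (A.1) bounds the difference by
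$$\mathsf E\max_x\sum_j(x_jX_j-a\pi_jx_j^2),\qquad X_j=\frac1{nd}\sum_{i\in N(j)}(h_i-h_i').$$
Since $\mathsf EX_j^2\le2\pi_j/(nd)$, this is at most $\sum_j\mathsf EX_j^2/(4a\pi_j)\le1/(2ad)$. Optimize over $a$. ∎

A *prescription* measurably assigns a nonempty set of plans to each type.

**Lemma A.3.** *Suppose plan sets are finite, shocks are integrable, and beliefs about $\tau_{-i}$ are absolutely continuous with respect to $\mathsf P$. Suppose that, against every profile obeying a prescription, each type has an optimal plan that obeys it. Then some equilibrium obeys it. If all players have the same prescription and face the same problem whenever the others use a common strategy, the equilibrium can be taken symmetric.*

*Proof.* This is the standard argument of Milgrom and Weber (1985). The behavioral strategies obeying the prescription form a convex weak\* compact set. Each expected payoff is an integral of products of strategies against an integrable kernel under a product measure. It is therefore jointly continuous, and it is linear in the player's own strategy. The Kakutani–Fan–Glicksberg theorem gives a fixed point of the restricted best replies, on the diagonal in the symmetric case. By hypothesis, these are unrestricted best replies for almost every type. Assign optimal prescribed plans to the remaining types. ∎

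### B. Proofs of the Results in Section 2

We prove Theorems 1, 2 and 4 in the setting of Theorem 5(i), for any $\gamma>0$ with $\lambda,\kappa\le B\gamma$ and with $\varepsilon=\delta+\chi/M+\sqrt{\gamma/p}$. Model (1) is the case $\gamma=d^{-1/2}$. Indeed, there $V_{ij}=|\phi_i|/n(i)$ for neighbors, $\sum_i\pi_iW_{ij}=\pi_j$, and $\kappa\le2B\kappa(z)$ by contraction.

**Proof of Theorem 1.** Let $E_1=\{\eta_i>M\}$ and $E_0=\{\eta_i<-M\}$. We claim that every type in $E_a$ satisfies
$$\mathsf Q_i(Y_i\ne a\mid\tau_i)\le4B\chi/M. \tag{B.1}$$
A type in $E_1$ can guarantee $\eta_i-2B$, and obtains at most $2B+\eta_i\mathsf Q_i(Y_i=1\mid\tau_i)$. This gives the bound $4B/M$, and $E_0$ is similar. Without delegation, the modified plan in Definition 1 gains at least $|\eta_i|-3B>0$ on $\{Y_i\ne a\}$ and changes nothing elsewhere. The probability is then zero.

Let $G_a=\psi_i+aD_i$. A type $(\xi_i,\eta)$ can draw a shock from the law of $\eta_i$ given $(\xi_i,E_a)$ and use the strategy of the resulting type. The outcome then has the law of $Y$ given $(\xi_i,E_a)$, because $\Gamma$ sees her type only through $\xi_i$.

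Her payoff has oscillation at most $4B+|\eta|$, so replacing $\mathsf Q_i$ by $\mathsf P$ changes its expectation by at most $\delta(4B+|\eta|)$. Since the deviation is unprofitable, (B.1) gives
$$\mathsf E[u_i(Y;\eta)\mid\tau_i]\ge\mathsf E[G_a(Y)\mid\xi_i,E_a]+a\eta-C(\delta+\chi/M)(1+|\eta|).$$
Put $I_i=I_i[\psi_i]+I_i[D_i]$. By Assumption 2,
$$\mathsf E[G_a\mid\tau_i]-\mathsf E[G_a\mid\xi_i,E_a]\le I_i+\mathsf E[I_i\mid\xi_i]/p=:J_i .$$
As $u_i(a,Y_{-i};\eta)=G_a(Y)+a\eta$, this proves (2). Lemma A.1 gives $\sum_i\pi_i\mathsf EJ_i\le4\kappa/p$. ∎

**Proof of Theorem 2.** Define the violations and overshoots
$$A_i^{k,+}=\{Y_i>\overline Y_i^k\},\qquad A_i^{k,-}=\{Y_i<\underline Y_i^k\},$$
$$\zeta_i^{k,+}=(D_i(Y)-\overline D_i^k)_+,\qquad \zeta_i^{k,-}=(\underline D_i^k-D_i(Y))_+ .$$
Let $b_i^{k,\pm}=\mathsf P(A_i^{k,\pm}\mid\tau_i)$. For $s\in(0,1]$, put
$$H_i^k(s)=\max_\pm\mathsf P(b_i^{k,\pm}>s),\qquad \Psi_i^k(s)=\max_\pm\,\min_{x\ge0}\big\{sx+\mathsf E(\zeta_i^{k,\pm}-x)_+\big\}.$$
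Write $H^k$ and $\Psi^k$ for their $\pi$-averages. Note that $\Psi_i^k(s)\le2Bs$.

*Step 1: violations require overshoots.* Fix $s$ and consider the lower side. Write $\zeta=\zeta_i^{k,-}$, $b=b_i^{k+1,-}$ and $e=\underline D_i^k+\eta_i$, and let $x$ attain the minimum above.

If $b>s$, then $e\ge0$ and $b=\mathsf P(Y_i=0\mid\tau_i)$. Use (2) with $a=1$, together with $D_i+\eta_i\ge e-\zeta$ and $\zeta\le x+(\zeta-x)_+$. This gives
$$b\,(e-x)\le\mathsf E(\zeta-x)_++Z_i+C\varepsilon(1+e),\qquad Z_i=I_i[(\zeta-x)_+]+J_i .$$
The variable $(\zeta-x)_+$ is a $1$-Lipschitz function of $D_i(Y)$. Lemma A.1 and Markov's inequality therefore give
$$\sum_i\pi_i\mathsf P(Z_i>\varepsilon)\le\frac{6\kappa}{p\varepsilon}\le6B\varepsilon .$$
On $\{b>s,\ Z_i\le\varepsilon\}$, we have $se\le\Psi_i^k(s)+C_1\varepsilon(1+e)$. If $s\ge2C_1\varepsilon$, this forces $e\le4B+1$, and hence
$$0\le e\le(\Psi_i^k(s)+C\varepsilon)/s .$$
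The density of $e$ is at most $\bar f$. The upper side is the same with $a=0$. Thus
$$sH^{k+1}(s)\le\bar f\,\Psi^k(s)+C\varepsilon. \tag{B.2}$$
For $s<2C_1\varepsilon$, (B.2) holds because $H^{k+1}\le1$.

*Step 2: overshoots require violations.* Let $\tilde Y$ be a corner of the box $[\underline Y^k,\overline Y^k]$, with each coordinate at the end that raises $D_i$. Its coordinates are independent, and $\mathsf ED_i(\tilde Y)=\overline D_i^k$. By the Efron–Stein inequality, $\mathsf E|D_i(\tilde Y)-\overline D_i^k|\le\lambda_i/2$. Let $A_j$ be the violation of $j$ in the direction that raises $D_i$. Then
$$\zeta_i^{k,+}\le|D_i(\tilde Y)-\overline D_i^k|+\sum_jV_{ij}1_{A_j}.$$
The minimum defining $\Psi_i^k(s)$ on this side equals $\mathsf E[T\zeta_i^{k,+}]$ for a variable $T\in[0,1]$ with $\mathsf ET=s$. (Take $T=1$ above the upper $s$-quantile, $T=0$ below it, and a suitable constant at it.) For this $T$,
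$$\mathsf E[T1_{A_j}]\le\mathsf E\min\{\mathsf E[T\mid\tau_j],\,\mathsf P(A_j\mid\tau_j)\}\le\int_0^sH_j^k(u)\,du+\operatorname{sd}(\mathsf E[T\mid\tau_j]).$$
Independence gives $\sum_j\operatorname{Var}(\mathsf E[T\mid\tau_j])\le\operatorname{Var}T\le1/4$. By Cauchy–Schwarz, and the same argument on the lower side,
$$\Psi_i^k(s)\le\lambda_i+\sum_jV_{ij}\int_0^sH_j^k(u)\,du .$$
Averaging over $i$ yields
$$\bar f\,\Psi^k(s)\le\bar f\lambda+\beta\int_0^sH^k(u)\,du. \tag{B.3}$$

*Step 3: iteration.* We have $\lambda\le B\varepsilon$ and $H^k\le1$. For $s\in[\varepsilon,1]$, (B.2) and (B.3) give
$$sH^{k+1}(s)\le C_2\varepsilon+\beta\int_\varepsilon^sH^k(u)\,du .$$
Since $H^0=0$, induction gives
$$H^k(s)\le\frac{C_2\varepsilon}s\sum_{l<k}\frac{(\beta\ln(s/\varepsilon))^l}{l!}.$$
The first claim follows from $\Delta_k\le2\int_0^1H^k\le2\varepsilon+2\int_\varepsilon^1H^k$.

Every static equilibrium lies in every box. Also,
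$$\mathsf P(\underline Y_i^{k+1}\ne\overline Y_i^{k+1})\le\bar f\sum_jV_{ij}\,\mathsf P(\underline Y_j^k\ne\overline Y_j^k),$$
so $\sum_i\pi_i\mathsf P(\underline Y_i^k\ne\overline Y_i^k)\le\beta^k$. If $\beta<1$, this gives uniqueness for all players with positive weight, and $\Delta\le\Delta_k+\beta^k$. As $k\to\infty$, the series sums to $\varepsilon^{-\beta}$. ∎

**Proof of Theorem 3.** Fix $i$ and index her types by $e=D_i^*+\eta_i$. Put $\zeta=D_i(Y)-D_i^*$. Her equilibrium payoff is $U(e)=q(e)e+R(e)$, where
$$q(e)=\mathsf Q_i(Y_i=1\mid e),\qquad R(e)=\mathsf E_{\mathsf Q_i}[\psi_i+Y_i\zeta\mid e].$$
All her types face the same options and hold the same beliefs. Hence $U$ is a supremum of affine functions, and $q(e)$ is a subgradient. So $q$ is nondecreasing and integrates to $U$.

Take $0<e_0<h\le1$, and a type $e'$ with $\eta_i>M$. Then
$$\int_{e_0}^{e'}(q(e')-q(e))\,de=R(e_0)-R(e')-(q(e')-q(e_0))e_0\le R(e_0)-R(e').$$
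Using (B.1) and the monotonicity of $q$, we obtain
$$\mathsf P(Y_i<Y_i^*)\le\delta+\frac{4B\chi}M+\bar fh+\bar f\,\big(R(e_0)-R(e')\big). \tag{B.4}$$

Write $z_i(Y)=z_i^*+t_i+w_i$, where $z_i^*=\mathsf Ez_i(Y^*)$ and $t_i=z_i(Y-Y^*)$. The remainder $w_i$ is independent of $\eta_i$, and $\mathsf E|w_i|\le n(i)^{-1/2}$. Extend $\psi_i$ to a $B$-Lipschitz function on $\mathbb R$, and let $\tilde\psi(t)=\psi_i(z_i^*+t)$. With $o_i=C(\delta+\chi/M+n(i)^{-1/2})$,
$$R(e_0)\le\mathsf E[\tilde\psi(t_i)+(\phi_it_i)_+\mid e_0]+o_i,\qquad R(e')\ge\mathsf E[\tilde\psi(t_i)+\phi_it_i\mid e']-o_i .$$

Average (B.4) over $e_0\in(0,h)$, a set of probability at least $\underline fh$, and over the upper tail, which has probability at least $p$. Conditioning on an event of probability $P$ moves a mean by at most the standard deviation divided by $\sqrt P$. Therefore
$$\mathsf P(Y_i<Y_i^*)\le\bar f\,\mathsf E(-\phi_it_i)_++\bar fh+Co_i+C\Sigma_i(h^{-1/2}+p^{-1/2}),$$
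where $\Sigma_i$ is the sum of the standard deviations of the two conditional means. By Lemma A.2, $\sum_i\pi_i\Sigma_i\le C\sqrt{\Delta/d}$.

The same argument with $e_0\in(-h,0)$ and the lower tail bounds $\mathsf P(Y_i>Y_i^*)$, with leading term $\bar f\,\mathsf E(\phi_it_i)_+$. Since $\sum_i\pi_i\mathsf E|t_i|\le\Delta$, summing gives
$$\Delta\le\beta\Delta+2\bar fh+C\Big(\delta+\frac\chi M+\frac1{\sqrt d}+\sqrt{\frac\Delta{dh}}+\sqrt{\frac\Delta{dp}}\Big).$$
If $\Delta>0$, take $h=\Delta\min\{1,(1-\beta)/(8\bar f)\}$. Then use $C\sqrt{\Delta/(dp)}\le(1-\beta)\Delta/4+C'/(dp)$ and rearrange. ∎

**Proof of Corollary 1.** Let $x=Y-Y^*$ and $e_i=D_i^*+\eta_i$, and let $w_i$ be as above. Apply (2) with $a=Y_i^*$ and average. Since $W$ is self-adjoint in $L^2(\pi)$,
$$\sum_i\pi_i\mathsf E|x_ie_i|\le\sum_i\pi_i\mathsf E\big[x_i\phi\,((Wx)_i+w_i)\big]+C\varepsilon\le\Lambda\Delta+C\varepsilon .$$
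The density of $|e_i|$ is at most $2\bar f$, so $\mathsf E|x_ie_i|\ge\mathsf P(x_i\ne0)^2/(4\bar f)$. Jensen's inequality gives $\Delta^2\le4\bar f(\Lambda\Delta+C\varepsilon)$. ∎

**Proof of Theorem 4.** At $\theta_0$, each of the $2L$ sums in $T$ is at most the realized weighted share of violations plus the same sum with $Y_i$ replaced by $\overline Y_i^k$ or $\underline Y_i^k$. By Markov's inequality, the share exceeds $2\bar\Delta/\alpha$ with probability at most $\alpha/2$. The replaced sums have independent centered terms. By Hoeffding's inequality, each exceeds the second term of $c_\alpha$ with probability at most $\alpha/(4L)$. This proves coverage.

If $k=\infty$ and both $\theta$ and $\theta_0$ lie in $CS$, the left side of (3) is at most $2c_\alpha$. ∎

**Proof of Theorem 5(ii).** Let $\mathcal S$ be the family of sets of at most $n/64$ players, so $|\mathcal S|\le2^{0.12n}$. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points. We can therefore greedily choose words $y^S\in\{0,1\}^n$, $S\in\mathcal S$, at mutual distance above $n/4$. Let $\operatorname{dist}_i$ be Hamming distance ignoring coordinate $i$, and define
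$$\psi_i(y)=-12\max_{S\in\mathcal S,\ S\ni i}\big(1-8\operatorname{dist}_i(y,y^S)/n\big)_+ .$$

In the protocol, each player either picks her action or delegates. Let $S$ be the set of those who pick. Delegators receive their coordinates of $y^S$ if $S\in\mathcal S$, and 0 otherwise. If $S\in\mathcal S$, then $Y$ is within $n/64$ of $y^S$. For large $n$, it follows that $\psi_i=0$ for delegators and $\psi_i\le-10.5$ for members of $S$.

Prescribe delegation whenever $|\eta_i|\le6$. Since $\mathsf P(|\eta_i|>6)<0.005<1/64$, we have $S\cup\{i\}\in\mathcal S$ with probability $1-o(1)$. Such a type gains at most $6-10.5+o(1)<0$ by picking. Lemma A.3 gives an equilibrium obeying the prescription. Given $|\eta_i|\le6$, the action $Y_i$ is independent of the sign of $\eta_i$. Hence $\mathsf P(Y_i\ne Y_i^*)\ge0.995/2$. ∎

### C. Proof of Theorem 6

Let $c_0=\mathsf P(\phi/2<\eta_i\le\phi/2+1)$, which lies in $(0,1/2]$.

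*The contract.* A player's eligibility is determined by $\xi_i$. All players move at the same time, and ineligible players choose their actions freely. An eligible player takes action 0, *insists* on action 1, or *signs*. A signer receives action 1 unless somebody insists or her lottery hits, in which case she receives 0. The lottery is determined by $\omega$ and hits with probability
$$\rho=\frac{\phi c_0}{2M'+3\phi},\qquad\text{where } M'\ge\phi/2+1 .$$
In each use of the contract, all types with $\eta_i\in(\phi/2,\phi/2+1]$ are eligible, and $\mathsf P(\text{eligible},\ \eta_i>M')\le\rho/n$. We prescribe the following.

- (a) Types with $\eta_i<0$ take action 0.
- (b) Eligible types with $\eta_i\le M'$ do not insist.
- (c) Eligible types with $\phi/2<\eta_i\le M'$ sign.

Suppose the others obey. Then $Y_j\le Y_j^*$, so choosing action 1 outright pays at most $\eta_i$. Only nonnegative types insist, so conditioning on no insistence leaves the probability of $\{\eta_j\ge0\}$ at most $1/2$. Signing therefore cannot profit a negative type either. This verifies (a).

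For (b), let $\Pi=\mathsf E[\eta_i+\phi(z_i-1/2)\mid\tau_i]$, computed when $i$ does not insist. A signer is assigned 0 with probability at most $2\rho$, so signing pays at least $\Pi-2\rho(M'+\phi/2)$. Insisting sends all signing neighbors to 0, so it pays at most $\Pi-\phi(c_0-2\rho)$. These two bounds are equal by the choice of $\rho$. Signing has a nonnegative payoff when $\eta_i>\phi/2$, which gives (c).

Lemma A.3 yields a symmetric equilibrium obeying (a)–(c). In it, $\Delta\ge\rho c_0$.

*Parts (i) and (iii).* Use independent lotteries. For (i), make everyone eligible and take $M'=2m(n)$. Then $\mathsf P(\eta_i>M')\le n^{-2}\le\rho/n$, and $\rho\ge c/m(n)$. The term $\delta$ is treated below.

For (iii), take $M'=\phi/2+1$, so that $\rho$ is constant. With uniform shocks, make everyone eligible. With exposed shocks, make $i$ eligible if $\eta_i\in(\phi/2,M']$.

*Part (ii).* Let $\xi_i=\eta_i$ if $|\eta_i|\le M$. Otherwise, let $\xi_i$ be an independent draw from $F$ conditioned on $[-M,M]$. Then Assumption 2 holds. Make $i$ eligible if $\xi_i>\phi/2$, and take $M'=2m(n)$. Let $\omega$ be uniform on $[0,1]$, with the common lottery $\{\omega\le\rho\}$.

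Define $K(u)=\phi c_0$ for $u\le\rho$, and continue $K$ by
$$(uK(u))'=\phi\,\big(F(K(u))-\tfrac12\big),\qquad \rho\le u\le1 .$$
For $x\ge0$, we have $\beta x-Cx^3\le\phi(F(x)-1/2)\le\beta x$. Hence
$$-(1-\beta)-CK^2\le\frac{d\ln K}{d\ln u}\le-(1-\beta).$$
The upper inequality gives $K(u)\le\phi c_0(\rho/u)^{1-\beta}$, so $\int_\rho^1K(u)^2\,du/u\le C$. The lower inequality then gives $K(1)\ge c\rho^{1-\beta}$.

Before moving, an ineligible player is privately *warned* if $0<\xi_i\le K(\omega)$. Add the prescription:

- (d) A warned type with $\eta_i=\xi_i$ takes action 0.

The warning is independent of the other players' shocks, so (a)–(c) remain valid. If the others obey (a)–(d), then for every neighbor $j$,
$$\mathsf P(Y_j=1\mid\omega=u,\tau_i)\le1-F(K(u))-c_0\,1\{u\le\rho\}. \tag{C.1}$$
A warned type with $\eta_i=\xi_i$ learns that $\omega\le s$, for some $s\in[\rho,1]$ with $K(s)\ge\eta_i$. By (C.1), action 1 pays her at most
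$$\eta_i-\frac\phi s\Big(c_0\rho+\int_0^s\big(F(K(u))-\tfrac12\big)\,du\Big)\le\eta_i-K(s)\le0 .$$
This verifies (d), and Lemma A.3 gives a symmetric equilibrium. In it, every type with $0<\eta_i\le K(1)$ takes action 0. Thus $\Delta\ge F(K(1))-1/2\ge c\rho^{1-\beta}$.

*Belief errors.* Let $\delta>0$ and make nobody eligible. Under $\mathsf P$, let $\omega$ be uniform on $[\delta,1]$. Under $\mathsf Q_i$, let it be uniform on $[0,1]$. Given $\omega\ge\delta$, she believes the others' types have their true law. Given $\omega<\delta$, she believes they are conditioned to have negative shocks. These beliefs are within $\delta$ of $\mathsf P$.

Inequality (C.1) now holds under $\mathsf Q_i$ with $\delta$ in place of $\rho$. The same warnings give $\Delta\ge c\delta^{1-\beta}$. With private shocks and no warnings, prescription (a) gives $\mathsf E_{\mathsf Q_i}z_i\le(1-\delta)/2$. All types below $\phi\delta/2$ then take action 0, so $\Delta\ge c\delta$. Choosing the construction with the larger bound completes (i) and (ii).

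*Part (iv).* The last construction gives $c\delta$ without delegation. For the other term, let beliefs be correct. Let one side of the network move first, and let the other side observe its neighbors' actions. An equilibrium exists by Lemma A.3. First movers act independently, with variances bounded below by (B.1). A second mover takes action 1 when $\eta_i+\phi(z_i-1/2)>0$. For her, symmetrization and Khintchine's inequality give
$$\mathsf P(Y_i\ne Y_i^*)\ge c\,\mathsf E|z_i-\tfrac12|\ge c'/\sqrt d .$$

*Confidence sets.* In the constructions for (i) and (ii), let $\hat Y$ be the outcome when insistence has no effect on signers. Then $\mathsf P(Y\ne\hat Y)\le1/n$. The coordinates of $\hat Y$ are i.i.d. Bernoulli with some mean $\mu$, conditionally on $\omega$ in case (ii).

Discard the event that the common lottery hits, which has probability $o(1)$ when that lottery is present. Then $c_0/2\le\mu\le1/2-c\varrho$, where $\varrho$ is the rate in the statement.

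Independent Bernoulli($\mu$) actions form the static equilibrium at the intercept $v(\mu)=F^{-1}(\mu)-\phi\mu$. This intercept ranges over a fixed bounded interval. Since $v'\ge(1-\beta)/\bar f$, it differs from $v(1/2)=-\phi/2$ by at least $c\varrho$.

A valid confidence set evaluated at $\hat Y$ therefore contains both $v(\mu)$ and $-\phi/2$ with probability at least $1-2\alpha-o(1)$. The law of $\hat Y$ is a mixture of static equilibria, so the same bound holds for one of them. ∎
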